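\documentclass{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\independent}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\prob}{{\mathbf P}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\PA}{{\mathbf{PA}}}
\newcommand{\ND}{{\mathbf{ND}}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bW}{{\mathbf W}}

\newtheorem{definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newenvironment{proof}[1][]{\par\noindent{\bf Proof#1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{A Short Proof of Identifiability for\\
Time Series Models with Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal graph is identifiable if, within a given model class, it is determined
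by the distribution of the data. Peters, Janzing and Sch\"olkopf established this
for Time Series Models with Independent Noise (TiMINo) under either of two
conditions. We give a short, self-contained proof of their theorem.
(1)~{\it Restricted function classes:} Among the pairs of nodes on which two
candidate graphs differ, we take one that comes as late as possible in their
topological orders. This single choice reduces the problem to two variables, for
lagged and instantaneous effects alike. It replaces the multivariate
identifiability theorem on which the original proof rests, and reproves that
theorem. (2)~{\it Faithfulness:} We condition on one parent set and compare the
graphs directly, without Markov equivalence classes.
\end{abstract}

\section{Introduction}
Let $X^i_t$, $i\in V$, be a finite collection of time series. Each variable is
computed from its own noise term and from some of the variables at the same or
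the $p$ preceding time steps, by a rule that does not change with $t$. We ask
whether the distribution of the process reveals which variables enter each rule.

\citet[Theorem~1]{PJS2012} answer this affirmatively in two situations
\citep[see also][]{PJS2013}. In the first, the functions are restricted so that
cause and effect can be told apart for two variables. In the second, the
distribution is faithful, every series depends on its own past, and there is no
feedback between series. Their proof is brief because it quotes the hard step,
the passage from two variables to many, from \citet{Peters2011}. We show that
this step follows from an observation about two directed acyclic graphs that
involves no probability and is proved in a few lines (Lemma~\ref{lem:pair}).

Section~\ref{sec:iid} collects the definitions for data without time structure,
and Section~\ref{sec:existing} describes the earlier arguments and what we take
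from them. Section~\ref{sec:timino} states the theorem and
Section~\ref{sec:idea} explains the idea. The complete proof is in the appendix.
It quotes no result on graphical or functional models.

\section{Causal inference on iid data}\label{sec:iid}

\subsection{Directed acyclic graphs and faithfulness}\label{sec:dags}
We identify random variables with the nodes of a directed acyclic graph (DAG).
The parents of $B$ are denoted by $\PA(B)$, and its non-descendants, $B$
excluded, by $\ND(B)$. A {\it topological order} of a finite DAG is a numbering
$\pi$ of the nodes by $1,2,\ldots$ such that $\pi(A)<\pi(B)$ for all arrows
$A\to B$. Two DAGs {\it differ on} a pair $\{A,B\}$ if one of the arrows
$A\to B$, $B\to A$ belongs to exactly one of them.

The {\it Markov condition} asks that, given $\PA(B)$, each $B$ be independent of
its remaining non-descendants. A distribution is {\it faithful} if it has no
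conditional independences beyond those forced by this condition. We need only the
following consequence of faithfulness:
\begin{equation}\label{eq:faith}
\text{if a directed path has no node in $\bS$, its endpoints are dependent given $\bS$.}
\end{equation}
(The Markov condition does not force that independence: let all variables on the
path equal the same coin flip, and let all others be constant.)

\subsection{Identifiable functional model classes}\label{sec:ifmoc}
A {\it functional model} on a DAG consists of equations $B=f_B(\PA(B),N_B)$ with
jointly independent noise variables $N_B$. The next definition collects
Definitions~3 and~4 of \citet{Peters2011}. In it, $\mathcal F_2$ is the set of
functions of two arguments in a given function class $\mathcal F$, for example
the additive noise functions $(a,n)\mapsto\phi(a)+n$.

\begin{definition}\label{def:ifmoc}
A set $\mathcal B$ of triples $(f,\prob^A,\prob^N)$ with $f\in\mathcal F_2$ is
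\emph{bivariate identifiable} if, for each of its triples, $B=f(A,N)$ with
$N\independent A$ implies that
\begin{itemize}
\item[(B1)] $A$ and $B$ are dependent, and
\item[(B2)] the law of $(A,B)$ is not generated by any model $A=g(B,M)$ with
$g\in\mathcal F_2$ and $M\independent B$.
\end{itemize}
A functional model with functions in $\mathcal F$ comes from the
\emph{identifiable functional model class (IFMOC)} given by
$(\mathcal B,\mathcal F)$ if every arrow $A\to B$ has these two properties:
\begin{itemize}
\item[(M1)] Fixing the parents of $B$ other than $A$ at any values turns $f_B$
into an element of $\mathcal F_2$.
\item[(M2)] For every finite set $\bS$ with
$\PA(B)\setminus\{A\}\subseteq\bS\subseteq\ND(B)\setminus\{A\}$ there is a value
$s$ with density $p_{\bS}(s)>0$ such that
$\big(f_{B,s},\,\prob^{A\,|\,\bS=s},\,\prob^{N_B}\big)\in\mathcal B$. Here,
$f_{B,s}$ is $f_B$ with the parents other than $A$ fixed according to $s$.
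\end{itemize}
\end{definition}

As in the papers cited above, conditioning on the value $s$ in (M2) is understood
to obey the usual substitution rule:
\begin{equation}\label{eq:subst}
\begin{gathered}
\text{if } Y=h(\bS,Z,N) \text{ and } N\independent(\bS,Z),
\text{ then } \prob^{(Z,Y)\,|\,\bS=s} \text{ is the law of }
\big(\tilde Z,h(s,\tilde Z,\tilde N)\big),\\
\text{where } \tilde Z\sim\prob^{Z\,|\,\bS=s} \text{ and }
\tilde N\sim\prob^N \text{ are independent.}
\end{gathered}
\end{equation}
Section~\ref{sec:weak} comments on null sets.

\section{Identifiability: existing proofs}\label{sec:existing}

\subsection{From two variables to many}\label{sec:many}
\citet[Theorem~2]{Peters2011} show that two models on finitely many variables
from one IFMOC have the same graph if they have the same distribution. They
repeatedly delete common sinks with equal parents, pick a remaining sink of the
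first graph, and split its neighbours in the two graphs into five sets. Four
subcases follow. One of them builds an auxiliary DAG and shows, by rerouting
paths at colliders, that a certain $d$-separating set can be enlarged. The last
subcase produces a reversed arrow and a conditioning set that suits both models,
which contradicts (B2). \citet[Proposition~29]{Peters2014} isolate the existence
of such an arrow, assuming a strictly positive density that is Markov and
causally minimal for both graphs. Hypotheses like (M2) remain in use
\citep[e.g.][Theorem~2]{Xia2026}.

This is the closest earlier work, and our final step, conditioning down to two
variables, is theirs. Selecting an arrow by an extremal choice in a topological
order goes back at least to \citet{Chickering1995}, who finds in this way a
covered arrow on which two Markov equivalent DAGs differ. We use one order for
each graph and assume no relation between the graphs.

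\subsection{Time series}
For restricted function classes, \citet{PJS2012} distinguish two cases. A
difference in the lagged arrows is excluded by causal minimality. A difference in
the instantaneous arrows is excluded by conditioning on the past and quoting the
theorem of Section~\ref{sec:many}. Under faithfulness they use that the
distribution determines adjacencies and $v$-structures \citep{Verma1990}, and
place each instantaneous arrow in a $v$-structure. An instantaneous arrow can
also be oriented by a lagged parent of its tail, using the first rule of
\citet{Meek1995}. \citet{Reale2026} discuss both mechanisms for vector
autoregressions, on a finite time window. We use such a window, too, and the same
three-node configuration as Meek's rule.

\subsection{Comparison}
The proof below saves work in three places.
(1)~{\it Finding the pair:} One maximization replaces the deletion of sinks, the
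five sets, the auxiliary graph and all reasoning about $d$-separation. It needs
no positivity of the density.
(2)~{\it Time lags:} For restricted function classes, lagged and instantaneous
arrows are covered by the same argument, and we condition only once.
(3)~{\it Faithfulness:} We show that each graph contains the other, without first
identifying adjacencies or $v$-structures. The main gain is (1); the original
argument for the faithful case was already short.

\section{Functional models for time series: TiMINo}\label{sec:timino}
The model and the theorem are those of \citet{PJS2012}.

\begin{definition}\label{def:timino}
Let $V$ be finite and let $\X_t=(X^i_t)_{i\in V}$, $t\in\mathbb N$, be a process
whose finite dimensional laws have densities with respect to a product measure. A
\emph{TiMINo} of order $p$ for this process is a system of equations
\begin{equation}\label{eq:timino}
X^i_t=f_i\big((\PA^i_p)_{t-p},\ldots,(\PA^i_1)_{t-1},(\PA^i_0)_t,N^i_t\big),
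\qquad i\in V,
\end{equation}
in which each $\PA^i_k$ is a set of component series and $X^i\notin\PA^i_0$. The
$N^i_t$ are jointly independent, with laws that do not depend on $t$. The
\emph{full time graph}, in which the parents of $X^i_t$ are the observed
arguments of $f_i$, must be acyclic. The \emph{summary time graph} has an arrow
$X^i\to X^j$, $i\neq j$, whenever the full time graph has some arrow
$X^i_{t-k}\to X^j_t$.
\end{definition}

The process is generated forward in time, and \eqref{eq:timino} applies as soon
as all lags exist, that is for $t\geq p$. The starting values may be produced in
any way that is independent of the later noise. Hence
\begin{equation}\label{eq:past}
(N^i_t)_{i\in V}\independent(\X_{t-p},\ldots,\X_{t-1}).
\end{equation}

\begin{Theorem}\label{thm:main}
Consider the following conditions on a TiMINo.
\begin{itemize}
\item[(i)] Its equations come from a given IFMOC.
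\item[(ii)] Every $X^i_t$ has a parent $X^i_{t-k}$ with $k\geq1$, the law of the
process is faithful to the full time graph, and the summary time graph has no
directed cycle.
\end{itemize}
Under either condition the full time graph, and with it the summary time graph,
is identifiable. That is, two TiMINos with the same law that both satisfy (i), or
both satisfy (ii), have the same full time graph.
\end{Theorem}

Regarding (i): Faithfulness is not required and the summary time graph may have
cycles. For a lagged arrow, the proof uses only the dependence (B1). Without past
variables ($p=0$), the same proof gives Theorem~2 of \citet{Peters2011}.

Regarding (ii): The proof shows a little more. The graph of a model satisfying
(ii) is contained in the graph of every TiMINo with the same law and an acyclic
summary time graph, faithful or not.

\section{Reduction to two variables}\label{sec:idea}

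\subsection{Choosing the pair}
To apply (M2) we need two nodes on which the graphs differ, and one conditioning
set that leaves a bivariate model for them in both graphs. Take topological
orders $\pi$ and $\pi'$ of the two graphs and draw each node $Z$ at the point
$(\pi(Z),\pi'(Z))$. Arrows of the first graph then point to the right and arrows
of the second point upwards. Each pair of nodes lies in a smallest rectangle
$[0,m]\times[0,m']$.

Among the pairs on which the graphs differ, take one whose rectangle has the
largest perimeter. An arrow of the first graph into the rightmost node of the
pair cannot start above the rectangle. It would point downwards, so the second
graph would lack it, and its endpoints would have a larger rectangle. The same
holds with the axes exchanged. We can therefore condition on all other nodes in
the rectangle.

\subsection{Weaknesses}\label{sec:weak}
Three limitations come with the statement and are shared with the earlier proof.

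(a) Bivariate identifiability is a hypothesis of the theorem. Verifying it for a
particular function class is a separate task.

(b) Condition (M2) refers to a single value $s$. This presupposes that
\eqref{eq:subst} applies at that value, since changing $f_B$ on a null set can
change $f_{B,s}$ without changing the distribution. \citet{Peters2011} use the
rule at the same point of their argument. By Fubini's theorem, \eqref{eq:subst}
always holds for almost every $s$. It thus holds at every $s$ with $p_{\bS}(s)>0$
in the discrete case. The same is true for continuous functions and continuous
joint and marginal Lebesgue densities, because both laws in \eqref{eq:subst} are
then weakly continuous in $s$ by Scheff\'e's lemma. In the absence of any
regularity, one reads (M2) as holding for a set of values of positive
probability. The proof is unchanged, with $s$ chosen outside the null sets of the
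two applications of \eqref{eq:subst}.

(c) The index set $\mathbb N$ enters only through \eqref{eq:past}. The proof
covers $t\in\mathbb Z$ whenever \eqref{eq:past} holds, but says nothing about
solutions of \eqref{eq:timino} that depend on future noise.

\section{Conclusions and Future Work}
Any two distinct finite DAGs differ on a pair of nodes that a single conditioning
set isolates in both. This is all that is needed to pass from bivariate to
multivariate identifiability, with or without time structure. It would be
interesting to know whether a similar choice is possible with hidden common
causes or instantaneous feedback.

\section{Appendix}
Fix $t\geq p$ and let $\bW=\{X^i_r: i\in V,\ t-p\leq r\leq t\}$. For $B=X^i_t$ we
write $f_B=f_i$ and $N_B=N^i_t$. The first lemma is standard
\citep[cf.][Lemma~1]{PJS2012}, and we include its proof.

\begin{Lemma}\label{lem:noise}
In a TiMINo, let $B$ be a variable at time $t$. Then
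$N_B\independent\ND(B)\cap\bW$. In particular, $B\independent Z\,|\,\PA(B)$ for
every $Z\in\ND(B)\cap\bW$ that is not a parent of $B$.
\end{Lemma}
\begin{proof}
Insert the equations for time $t$ into one another. This expresses every
non-descendant of $B$ in $\bW$ through $\X_{t-p},\ldots,\X_{t-1}$ and the noise
variables at time $t$ other than $N_B$. By \eqref{eq:past} and the independence
of the noise variables, $N_B$ is independent of this whole collection. It follows
that $N_B\independent Z\,|\,\PA(B)$, and $B$ is a function of $N_B$ and $\PA(B)$.
\end{proof}

\begin{Lemma}\label{lem:pair}
Let $\HH\neq\HH'$ be DAGs on the same finite set, with topological orders $\pi$
and $\pi'$. Then they differ on a pair $\bD$ for which
\[
\bU=\{Z:\ \pi(Z)\leq\max\pi(\bD)\ \text{ and }\ \pi'(Z)\leq\max\pi'(\bD)\}
\]
contains all $\HH$-parents of the $\pi$-last node of $\bD$ and all
$\HH'$-parents of the $\pi'$-last node of $\bD$.
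\end{Lemma}
\begin{proof}
Among the pairs on which the graphs differ, let $\bD$ maximize
$\max\pi(\bD)+\max\pi'(\bD)$. Let $B$ be its $\pi$-last node and suppose that
$Z\to B$ in $\HH$ with $Z\notin\bU$. Since $\pi(Z)<\pi(B)$, we must have
$\pi'(Z)>\max\pi'(\bD)\geq\pi'(B)$. So $Z\to B$ is not in $\HH'$, and the graphs
differ on $\{Z,B\}$. This pair has the larger value $\pi(B)+\pi'(Z)$, a
contradiction. The claim for $\HH'$ is symmetric.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:main}]
Take two TiMINos with the same law and full time graphs $\G$ and $\G'$. Primes
refer to the second model. Adding empty sets $\PA^i_k$ if necessary, we give both
the same order $p$. Let $\HH$ and $\HH'$ be the DAGs on $\bW$ formed by the arrows
of $\G$ and $\G'$ that end at time $t$. They determine all the sets $\PA^i_k$, so
it suffices to show $\HH=\HH'$.

\medskip\noindent
(i) Suppose $\HH\neq\HH'$. Choose topological orders $\pi,\pi'$ that list the
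variables at time $t$ last, so that whatever precedes such a variable is one of
its non-descendants in the corresponding full time graph. Take $\bD=\{A,B\}$ and
$\bU$ from Lemma~\ref{lem:pair} and put $\bS=\bU\setminus\bD$. By symmetry we may
assume that $A\to B$ is in $\HH$ but not in $\HH'$.

In the first model, $B$ lies at time $t$ and is the $\pi$-last node of $\bU$, so
$\PA(B)\subseteq\bS\cup\{A\}\subseteq\ND(B)$. Choose $s$ as in (M2) and let
$Q=\prob^{(A,B)\,|\,\bS=s}$. Lemma~\ref{lem:noise} gives
$N_B\independent(\bS,A)$. By \eqref{eq:subst}, $Q$ is generated by a triple in
$\mathcal B$, and therefore satisfies (B1) and (B2).

In the second model, let $L$ be the $\pi'$-last node of $\bD$ and $K$ the other
one. Then $L$ lies at time $t$, because $B$ does, and is the $\pi'$-last node of
$\bU$. As before, $\PA'(L)\subseteq\bS\cup\{K\}\subseteq\ND'(L)$ and
$N'_L\independent(\bS,K)$. By \eqref{eq:subst}, $Q$ is also generated by
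\[
L=g(K,N'_L),\qquad N'_L\independent K,
\]
where $g$ is $f'_L$ with its arguments in $\bS$ fixed according to $s$. If
$K\notin\PA'(L)$, then $g$ ignores its first argument and $A$ and $B$ are
independent under $Q$, contradicting (B1). If $K\in\PA'(L)$, the arrow $K\to L$
must be $B\to A$, and $g\in\mathcal F_2$ by (M1). This contradicts (B2).

\medskip\noindent
(ii) By symmetry it suffices to show that every arrow $A\to B$ of $\HH$ is in
$\HH'$. Write $B=X^j_t$, put $\bS=\PA'(B)$ and suppose $A\notin\bS$. By
\eqref{eq:faith} for $\G$, the variables $A$ and $B$ are dependent given $\bS$.
By Lemma~\ref{lem:noise} for the second model, $A$ is then a descendant of $B$ in
$\G'$. Hence $A=X^i_t$ for some $i\neq j$, and the summary time graph of $\G'$ has
a directed path from $X^j$ to $X^i$. Being acyclic, it has no arrow $X^i\to X^j$,
so $\bS$ contains no variable of the series $X^i$.

Now let $C=X^i_{t-k}$, $1\leq k\leq p$, be a parent of $A$ in $\G$. The path
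$C\to A\to B$ in $\G$ has no node in $\bS$, so $C$ and $B$ are dependent given
$\bS$ by \eqref{eq:faith}. But $C$ lies before time $t$ and is thus in $\ND'(B)$.
Lemma~\ref{lem:noise} gives $B\independent C\,|\,\bS$, a contradiction.
\end{proof}

\end{document}
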